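\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\WW}{\mathcal W}
\newcommand{\Tr}{\mathcal T}
\newcommand{\Ev}{\mathcal E_n}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\title{The Best Kernel for Ridge Regression on H\"older Balls:\\
Exact Constants and the Cost of Stationarity}
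\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest uniform risk that kernel ridge regression can
reach over a H\"older ball of smoothness $s$ on the $d$-dimensional torus
when the kernel is chosen freely. Its exact asymptotic constant is the value
of an extremal problem for positive definite functions. For every $s>0$,
this constant equals the minimax constant if and only if $2s+d\le3$.
We then fix one kernel with RKHS $H^{s+d/2}$ and take the ridge parameter
proportional to $(\log n)/n$. In high dimension, every stationary kernel
of this kind exceeds the minimax risk by a factor exponential in $d$.
An explicit multiresolution kernel with the same RKHS loses only a
polynomial factor.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Kernel ridge regression (KRR) and local smoothing are the two standard
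linear methods of nonparametric regression. On H\"older balls under
uniform loss, local smoothing with suitable weights is minimax down to the
asymptotic constant \cite{Korostelev,Donoho}. For KRR on these balls,
the results we know of concern rates only.

Hou and Li \cite{HouLi} recently showed that the choice of norm on the
reproducing kernel Hilbert space (RKHS) matters in this problem. All norms
equivalent to that of $H^{s+d/2}$ give the same $L^2$ rate. Under uniform
loss, however, some of them spoil the order of the bias. Two good choices
are identified there: a wavelet kernel, which is rate optimal, and the
periodic Bessel kernel, whose bias has the optimal order.

Their counterexamples show how much harm a change of norm can do. We ask
how much it can help. Does some kernel make KRR as good as the best
estimator? Is there any reason to prefer a wavelet-type norm to a Fourier
norm? Rates cannot answer either question, so we study the constants.

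\subsection{Contributions}
All results hold for every $s>0$ and concern squared uniform loss.
\begin{itemize}
\item We find the exact asymptotic risk of the best KRR estimator. The
infimum runs over all kernels and ridge parameters, which may depend on
$n$ and on the design (Theorem~\ref{thm:exact}).
\item This risk is asymptotically equal to the minimax risk if and only if
\[
  2s+d\le3,
\]
that is, for $d=1$, $s\le1$ and for $d=2$, $s\le1/2$
(Theorem~\ref{thm:threshold}).
\item Fix a kernel with RKHS $H^{s+d/2}$ and use the tuning
$\lambda_n=a(\log n)/n$ of \cite{HouLi}. If the kernel is stationary and
$d$ is large, the upper limit of the ratio to the minimax risk is at least
$e^{d/40}$, for every spectrum and every $a$ (Theorem~\ref{thm:stationary}).
\item There is a fixed multiresolution kernel with the same RKHS for which
this ratio is at most $C_sd^{8s}$ (Theorem~\ref{thm:mra}). The exponential
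loss is therefore caused by stationarity.
\end{itemize}

\subsection{Related Works}
\paragraph{Exact minimax constants.}
Korostelev \cite{Korostelev} found the uniform minimax constant for $d=1$
and $s\le1$. Donoho \cite{Donoho} treated general smoothness through
optimal recovery, and Bertin \cite{Bertin} treated anisotropic classes.
Our formula for the unrestricted minimax risk is a version of their
results, and our lower bounds start from Korostelev's prior of signed
bumps. On Sobolev balls the sharp smoothing weights have the spectral form
of a ridge filter \cite{Tsybakov}. The obstruction found here comes from
the geometry of H\"older balls.

\paragraph{Uniform risk of kernel methods.}
Uniform rates for KRR and Gaussian process means are proved in
\cite{YBP,HouLi,Local}. Sanz-Alonso \cite{Sanz} determines which Mat\'ern
lengthscales give risk of minimax order. We are not aware of an earlier
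exact constant for KRR on a H\"older ball, or of a lower bound on the
constant that is valid for all stationary kernels. Viewing a penalized
estimator through its equivalent kernel goes back to Silverman
\cite{Silverman}.

\paragraph{Positive definite smoothers and harmonic analysis.}
Smoothers with spectrum in $[0,1]$ arise in the theory of admissibility
under quadratic loss \cite{Cohen,Cline}. Richardson \cite{Richardson}
studies the cost of a nonnegative Fourier transform in a different,
discrete smoothing problem. Positive definiteness of $(1-|x|^s)_+$ is a
classical topic \cite{Golubov,Pasenchenko}, and the case $s\le1$ of
Theorem~\ref{thm:threshold} reduces to it. For $s>1$ we have no formula
for the extremal function and use its optimality conditions instead.
Theorem~\ref{thm:stationary} rests on Beckner's inequality \cite{Beckner}.
Bounded orthogonal projections onto trigonometric polynomials of controlled
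degree are known \cite{LS}. Theorem~\ref{thm:mra} needs such projections
with norm close to one, and we construct them.

\section{Problem formulation}
Let $\TT^d=\RR^d/\ZZ^d$. The data are
\[
  Y_i=f^\ast(X_i)+\epsilon_i,\qquad i=1,\dots,n,
\]
where the $X_i$ are uniform on $\TT^d$, the $\epsilon_i$ are
$N(0,\sigma^2)$, and all these variables are independent.

Fix $s>0$ and put $r=\lceil s/2\rceil$. For bounded continuous $f$ on
$\RR^d$, periodic or not, define
\begin{align*}
 \Delta_tf(x)&:=\binom{2r}{r}^{-1}\sum_{|j|\le r}(-1)^j\binom{2r}{r+j}f(x+jt)
 =:f(x)-\sum_{0<|j|\le r}a_jf(x+jt),\\
 [f]_s&:=\sup_{x,\ t\ne0}|t|^{-s}|\Delta_tf(x)|.
\end{align*}
Here $|t|$ is the Euclidean norm. The target class is
\[
 \FF:=\{f\in C(\TT^d):[f]_s\le F,\ \norm f_\infty\le F\}.
\]
It is a ball of the H\"older--Zygmund space $B^s_{\infty,\infty}$, except
that for even integers $s$ it is a ball of $W^{s,\infty}$. For $s\le1$,
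every statement and proof below remains valid with the usual seminorm
$\sup|f(x)-f(y)|/|x-y|^s$ in place of $[f]_s$.

For a continuous positive semidefinite kernel $K$ and $\lambda>0$, the
estimator $\widehat f_{K,\lambda}$ minimizes
$n^{-1}\sum_i(Y_i-f(X_i))^2+\lambda\norm f_{\mathcal H_K}^2$. Put
\[
 R_n(\widetilde f):=\sup_{f^\ast\in\FF}\EE\norm{\widetilde f-f^\ast}_\infty^2,
 \qquad
 \mathfrak R_n:=\inf_{\widetilde f}R_n(\widetilde f),
 \qquad
 \mathfrak R_n^{\rm KRR}:=\inf_{K,\lambda}R_n(\widehat f_{K,\lambda}).
\]
In the last infimum, $K$ and $\lambda$ may depend on $n$ and measurably on
$X_1,\dots,X_n$, but not on the responses. The relevant spatial scale is
\begin{equation}\label{eq:h}
 h=h_n:=\Bigl(\frac{2d\sigma^2\log n}{(2s+d)F^2n}\Bigr)^{1/(2s+d)},
 \qquad\text{so that}\qquad
 F^2h^{2s}\sim\frac{2\sigma^2\log(h^{-d})}{nh^d}.
\end{equation}

We write $\widehat w(\xi)=\int w(x)e^{-2\pi i\xi\cdot x}dx$ and
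$e_k(x)=e^{2\pi ik\cdot x}$. The unit ball has volume $V_d$, and $\Tr_N$
denotes the real trigonometric polynomials with frequencies
$|k|_\infty\le N$. Constants written $C_s,c_s$ depend only on $s$.
Other constants may depend on all fixed quantities, but not on $n$.

\section{The exact risk of the best kernel}
For real $w\in L^2(\RR^d)$, let
\[
 B(w):=\sup\{f(0)-\ip wf:\ f\in C_c^\infty(\RR^d),\ [f]_s\le1\}
\]
be the worst-case bias of smoothing with $w$. Let $\WW$ be the set of real
$w\in L^2(\RR^d)$ with $0\le\widehat w\le1$, and define
\[
 \rho_\ast:=\inf_{w\in L^2}\{B(w)+\norm w_2\},
 \qquad
 \rho_+:=\inf_{w\in\WW}\{B(w)+\norm w_2\}.
\]

\begin{theorem}[Exact risk]\label{thm:exact}
For all $s>0$ and $d\ge1$ we have $0<\rho_\ast\le\rho_+<\infty$, and
\[
 \mathfrak R_n\sim\rho_\ast^2F^2h_n^{2s},
 \qquad
 \mathfrak R_n^{\rm KRR}\sim\rho_+^2F^2h_n^{2s}.
\]
The second asymptotic risk is attained by a deterministic sequence of
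stationary kernels, each with RKHS $H^{s+d/2}(\TT^d)$.
\end{theorem}

\begin{remark}
The lower bound for KRR uses one property only: the fitted values are
$SY$, where $S$ is a symmetric matrix determined by the design and
$0\preceq S\preceq I$. It therefore also covers kernel gradient flow and
kernel principal component regression.
\end{remark}

Appendix~\ref{app:exact} contains the proof.

\section{The threshold for exact minimaxity}

\begin{theorem}[Threshold]\label{thm:threshold}
Let $s>0$ and $d\ge1$. Then $\mathfrak R_n^{\rm KRR}/\mathfrak R_n\to1$ if
$2s+d\le3$. If $2s+d>3$, the limit is strictly larger than $1$.
\end{theorem}

Thus KRR can be exactly minimax precisely when the Sobolev order $s+d/2$
is at most $3/2$. Beyond this order, the optimal smoothing weights reverse
the sign of some frequencies, which no ridge estimator can do. For $s\le1$
the resulting loss is small in every dimension.

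\begin{proposition}\label{prop:two}
If $s\le1$, then
\[
 \rho_\ast=\Bigl(\frac{(d+s)(d+2s)}{2s^2V_d}\Bigr)^{s/(2s+d)}
 \qquad\text{and}\qquad
 \lim_{n\to\infty}\frac{\mathfrak R_n^{\rm KRR}}{\mathfrak R_n}\le2 .
\]
\end{proposition}

Both statements are proved in Appendix~\ref{app:threshold}.

\section{An exponential obstruction for fixed stationary kernels}
The kernels in Theorem~\ref{thm:exact} change with $n$. We now follow
\cite[Theorem~6.2]{HouLi} in fixing one kernel and taking
$\lambda_n=a(\log n)/n$. For $a>0$ put
\[
 \Lambda(K,a):=\limsup_{n\to\infty}
 \frac{R_n(\widehat f_{K,\,a(\log n)/n})}{\mathfrak R_n}.
\]

\begin{theorem}[Stationary kernels]\label{thm:stationary}
For each $s>0$ there is $d_0(s)$ with the following property. If
$d\ge d_0(s)$ and $K$ is any translation-invariant kernel whose RKHS is
norm-equivalent to $H^{s+d/2}(\TT^d)$, then
\[
 \Lambda(K,a)\ge e^{d/40}\qquad\text{for every }a>0.
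\]
\end{theorem}

No isotropy, monotonicity or regularity of the spectrum is assumed, and the
norm-equivalence constants are arbitrary. In particular, the theorem covers
the periodic Mat\'ern kernels of this order with any fixed lengthscale.

The proof, in Appendix~\ref{app:stationary}, runs as follows. The ridge
filter $c_k$ satisfies $\lambda\partial_\lambda c_k=-c_k(1-c_k)$. This
forces $\sum c_k^2$ to be at least $2s/(2s+d)$ times $\sum c_k$, on average
over $\lambda$. By Beckner's inequality, a filter so close to an indicator
has an equivalent kernel of exponentially large $L^1$ norm.

\begin{remark}[Scope]
The limit in $n$ is taken at fixed $d$. The proof uses that $\lambda_n$
sweeps through all small scales, and we make no claim for other tuning
sequences. The number $1/40$ is not optimized.
\end{remark}

\section{A multiresolution kernel with polynomial constants}
The next kernel has the diagonal form used in \cite{HouLi}, but with a
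dilation factor of order $d^2$ and specially chosen projections. We
identify operators with their integral kernels.

\begin{theorem}[Multiresolution kernel]\label{thm:mra}
For every $d\ge1$ there are an integer $b\asymp d^2$ and orthogonal
projections $E_0,E_1,\dots$ on $L^2(\TT^d)$ such that
\begin{equation}\label{eq:sandwich}
 \Tr_{b^j}\subset\ran E_j\subset\Tr_{b^{j+1}},
 \qquad \norm{E_j}_{L^\infty\to L^\infty}\le e .
\end{equation}
For every $s>0$, the kernel
\[
 K:=\sum_{j\ge0}b^{-j(2s+d)}(E_j-E_{j-1}),\qquad E_{-1}:=0,
\]
is continuous, has RKHS norm-equivalent to $H^{s+d/2}(\TT^d)$, and satisfies
\[
 \Lambda(K,a)\le C_sd^{8s}\qquad\text{for some }a>0.
\]
\end{theorem}

The design, the target class and the loss are all translation invariant.
Even so, in high dimension this kernel is exponentially better than every
translation-invariant kernel with the same RKHS. The proof is in
Appendix~\ref{app:mra}.

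\appendix
\section{The extremal problems}\label{app:extremal}
In this appendix $u_\tau=\tau^{-d}u(\cdot/\tau)$. Treating $|t|\le\tau$ and
$|t|>\tau$ separately shows that
\begin{equation}\label{eq:smooth}
 [f]_s\le C_s\tau^{-s}\max_{0\le i\le2r}\ \sup_{|v|=1}
 \tau^i\norm{\partial_v^if}_\infty .
\end{equation}

Fix an even Schwartz probability density on $\RR$ whose Fourier transform
is nonnegative and supported in $[-1,1]$. Let $p$ be its $d$-fold product
and put $g=\sum_{0<|j|\le r}a_jp_{|j|}$. Then $\widehat g$ is bounded by
$C_s$ and supported in $[-1,1]^d$. Also
$f-g_\tau*f=\int\Delta_tf\,p_\tau(t)\,dt$ and $\int|t|^sp\le C_sd^{s/2}$.
This gives the Jackson inequalities
\begin{equation}\label{eq:jackson}
 \norm{f-g_\tau*f}_\infty\le C_s(\sqrt d\,\tau)^s[f]_s,
 \qquad
 \dist(f,\Tr_N)\le C_s(\sqrt d/N)^s[f]_s .
\end{equation}
The second is for periodic $f$, with distance in the uniform norm.

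Fix also $\zeta\in\WW$ with $\widehat\zeta\in C_c^\infty$ equal to $1$ on
$[-1,1]^d$. Since $\zeta*g=g$, we have
$\norm{f-\zeta*f}_\infty\le(1+\norm\zeta_1)\norm{f-g*f}_\infty$.
Hence $B(\zeta)<\infty$ and $\rho_+<\infty$.

\begin{lemma}\label{lem:bias}
Let $B(w)<\infty$ and let $f$ be bounded and continuous. If $f\in L^2$ or
$w\in L^1$, then $|f(0)-\ip wf|\le B(w)[f]_s$.
\end{lemma}
\begin{proof}
Mollification does not increase $[f]_s$, so we may assume that $f$ has
bounded derivatives of all orders. Take $\chi\in C_c^\infty$ with
$0\le\chi\le1$ and $\chi(0)=1$, and consider $\chi(\cdot/L)f$. For
$|t|\ge\sqrt L$ its difference quotient is $O(L^{-s/2})$. For
$|t|\le\sqrt L$, the terms of the discrete Leibniz rule that contain a
difference of the cutoff are $O(L^{-1/2}|t|^s)$. Thus
$[\chi(\cdot/L)f]_s\le[f]_s+o(1)$ as $L\to\infty$, and dominated
convergence finishes the proof.
\end{proof}

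\begin{lemma}[Duality]\label{lem:dual}
\leavevmode
\begin{enumerate}
\item[(i)] $\rho_\ast=\sup\{f(0):f\in C_c^\infty,\ [f]_s\le1,\ \norm f_2<1\}$,
and $c_sd^{s/2}\le\rho_\ast\le C_sd^{s/2}$.
\item[(ii)] There is a bounded continuous $f$ with $[f]_s\le1$,
$\norm f_2\le1$ and $f(0)=\rho_\ast$. For any such $f$, and any $w$ with
$B(w)+\norm w_2=\rho_\ast$, we have $w=\norm w_2f\ne0$ and
$f(0)-\ip wf=B(w)$.
\item[(iii)] The infimum defining $\rho_+$ is attained, and
\[
 \rho_+=\sup\Bigl\{f(0)-\int(\widehat f-\widehat v)_+:\
 f,v\in C_c^\infty\text{ even},\ [f]_s\le1,\ \norm v_2<1\Bigr\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $R>\rho_\ast$. Apply the minimax theorem to
$f(0)-\ip wf+\norm w_2$, with $w$ in the weakly compact ball
$\norm w_2\le R$. It gives
\[
 \rho_\ast=\sup\{f(0)-R(\norm f_2-1)_+:f\in C_c^\infty,\ [f]_s\le1\}.
\]
If $\norm f_2>1$ and the expression in braces equals $m\le R$, then
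$f(0)/\norm f_2\ge m$. So the supremum may be restricted to
$\norm f_2\le1$, and by scaling to $\norm f_2<1$.

For the upper bound take $w=g_2$, which has $\norm w_2\le C_s$, and use
\eqref{eq:jackson}. For the lower bound take $f=\varphi(|x|^2/\tau^2)$,
where $\varphi\in C_c^\infty(-1,1)$, $0\le\varphi\le\varphi(0)=1$ and
$V_d\tau^d=2^{-d}$. Then $\tau\asymp\sqrt d$, and both $[f]_s$ and
$\norm f_2$ are at most $C_sd^{-s/2}$.

(ii) By translation, the functions in (i) are bounded by $\rho_\ast$. They
are equicontinuous by \eqref{eq:jackson}, so a maximizing sequence has a
locally uniform limit point $f$. For $w$ as stated,
Lemma~\ref{lem:bias} gives
\[
 \rho_\ast=f(0)\le B(w)+\ip wf\le B(w)+\norm w_2=\rho_\ast .
\]
Both inequalities are therefore equalities, and $w\ne0$ because
$B(0)=\infty$.

(iii) Apply the minimax theorem to $f(0)-\int m(\widehat f-\widehat v)$,
with $m$ in the weak-$*$ compact set of even functions $\RR^d\to[0,1]$. The
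minimum over $m$ is the expression in (iii). The supremum over $(f,v)$ is
infinite if $m\notin L^2$, and equals $B(w)+\norm w_2$ if
$m=\widehat w\in L^2$. It is lower semicontinuous in $m$, so its minimum
is attained.
\end{proof}

\begin{lemma}\label{lem:band}
Neither $\rho_\ast$ nor $\rho_+$ changes if $w$ is required to be
integrable with $\widehat w$ compactly supported.
\end{lemma}
\begin{proof}
Given $w$ with $B(w)<\infty$, define $v$ by
$\widehat v=\widehat{p_\tau}\widehat w+(1-\widehat{p_\tau})\widehat{\zeta_\eta}$.
Then $\widehat v$ has compact support, and $v\in\WW$ if $w\in\WW$. We have
\[
 1-\widehat v=\widehat{p_\tau}(1-\widehat w)
 +(1-\widehat{p_\tau})(1-\widehat{\zeta_\eta}).
\]
Since $[p_\tau*f]_s\le[f]_s$, Lemma~\ref{lem:bias} gives
$B(v)\le B(w)+2\eta^sB(\zeta)$. For $\varphi\in C_c$ with
$|\varphi|\le1$, the same lemma and \eqref{eq:smooth} give
\[
 |\ip{p_\tau*w}\varphi|\le1+B(w)[p_\tau*\varphi]_s\le C(\tau,w).
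\]
Hence $p_\tau*w$ and $v$ are integrable. Finally $v\to w$ in $L^2$ as
$\tau\to0$. Let $\tau\to0$ and then $\eta\to0$.
\end{proof}

\section{Proofs for the exact risk}\label{app:exact}

\subsection{A design event}
Let $P_n$ be the empirical measure of the design. Partition $\TT^d$ into
cubic cells $Q$ of side $\ell=1/\lceil h^{-1}\log n\rceil$. Let $\Ev$ be
the event that
\[
 \bigl|P_n(Q)/|Q|-1\bigr|\le1/\log n\qquad\text{for all cells }Q.
\]
By the Chernoff bound, $\PP(\Ev^c)$ decays faster than any power of $n$.
All estimates below are uniform over designs in $\Ev$.

Put $N=\lceil h^{-1}\sqrt{\log n}\rceil$, so that $hN\to\infty$ and
$\ell N\to0$. If $u\in\Tr_{N'}$, then $u=u*\zeta_{1/N'}$, and hence
$\sum_Q|Q|\sup_Q|u|\le C(1+\ell N')^d\norm u_1$. Apply this to $u$ and to
$\nabla u$, and use Bernstein's inequality. On $\Ev$ we obtain
\begin{equation}\label{eq:quad}
 P_n|u|\le C(1+\ell N')^d\norm u_1\quad(u\in\Tr_{N'}),
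 \qquad
 \Bigl|P_nu-\int u\Bigr|\le o(1)\norm u_1\quad(u\in\Tr_{2N}).
\end{equation}

\subsection{From population smoothers to estimators}
For an operator $W$ with continuous kernel, define
\[
 Du:=\frac1n\sum_iW(\cdot,X_i)u(X_i)-Wu
\]
and consider the equation
\begin{equation}\label{eq:normal}
 (I+D)\widetilde f=\frac1n\sum_iW(\cdot,X_i)Y_i .
\end{equation}
KRR solves this equation with $W=(K+\lambda)^{-1}K$. To see this, apply
$(K+\lambda)^{-1}$ to the normal equation
$\lambda\widehat f=n^{-1}\sum_iK(\cdot,X_i)(Y_i-\widehat f(X_i))$.

\begin{proposition}\label{prop:transfer}
For each $n$ let $W=\sum_{j\ge0}W_j$, where the kernel $W_j$ lies in
$\Tr_{N_j}$ in each variable and $N_j\ge N_0=N$. Put
$M_j=\sup_x\norm{W_j(x,\cdot)}_1$. Suppose that
\[
 M_0=O(1),\quad
 \sum_{j\ge1}(hN_j)^dM_j\sqrt{\frac{\log N_j}{\log N}}=o(1),\quad
 \sup_{f\in\FF}\dist(Wf-f,\Tr_N)=o(h^s).
\]
Then, for large $n$, \eqref{eq:normal} has a unique solution on $\Ev$.
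Setting $\widetilde f=0$ off $\Ev$, we have
\[
 R_n(\widetilde f)^{1/2}\le(1+o(1))\Bigl\{\sup_{f\in\FF}\norm{Wf-f}_\infty
 +Fh^{s+d/2}\sup_x\norm{W_0(x,\cdot)}_2\Bigr\}+o(h^s).
\]
If $W=(K+\lambda)^{-1}K$ and $\norm K_\infty/\lambda$ grows at most
polynomially in $n$, the same bound holds for $\widehat f_{K,\lambda}$.
\end{proposition}
\begin{proof}
Work on $\Ev$, with operator norms on $C(\TT^d)$, and split $D=\sum D_j$
in the same way as $W$. By \eqref{eq:quad}, $\norm{D_0}=O(1)$,
$\sum_{j\ge1}\norm{D_j}=o(1)$, and the restriction of $D_0$ to $\Tr_N$ has
norm $o(1)$. Since $D_0$ maps into $\Tr_N$, it follows that
\[
 \norm{D^2}=o(1),\qquad
 \norm{Du}_\infty\le o(1)\norm u_\infty+C\dist(u,\Tr_N).
\]
As in the theory of collectively compact approximation \cite{Anselone},
the inverse $(I+D)^{-1}=(I-D^2)^{-1}(I-D)$ exists, and
\begin{equation}\label{eq:inverse}
 \norm{(I+D)^{-1}u}_\infty\le(1+o(1))\norm u_\infty+C\dist(u,\Tr_N).
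\end{equation}
Equation \eqref{eq:normal} reads
\[
 (I+D)(\widetilde f-f^\ast)=Wf^\ast-f^\ast+\sum_{j\ge0}Z_j,
 \qquad Z_j:=\frac1n\sum_iW_j(\cdot,X_i)\epsilon_i .
\]

Given the design, $Z_j$ is a Gaussian element of $\Tr_{N_j}$. Its uniform
norm is at most $1+o(1)$ times its maximum modulus on a grid of mesh
$\asymp(N_j\log N_j)^{-1}$. Hence
\[
 \EE[\norm{Z_j}_\infty^2\mid X]\le(2d+o(1))\log N_j\cdot
 \frac{\sigma^2}n\sup_xP_n\bigl(W_j(x,\cdot)^2\bigr).
\]
For $j=0$, \eqref{eq:quad} and \eqref{eq:h} bound the right side by
$(1+o(1))F^2h^{2s+d}\sup_x\norm{W_0(x,\cdot)}_2^2$. For $j\ge1$ we use
$|W_j|\le CN_j^dM_j$ and \eqref{eq:quad}, which give
$P_n(W_j(x,\cdot)^2)\le Ch^{-d}(hN_j)^{2d}M_j^2$. So
$\sum_{j\ge1}\norm{Z_j}_\infty$ is $o(h^s)$ in root mean square. Since
$Z_0\in\Tr_N$, \eqref{eq:inverse} gives the bound on $\Ev$.

The event $\Ev^c$ contributes $o(h^{2s})$ to the risk. For KRR this follows
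from $\norm{\widehat f}_\infty^2\le\norm K_\infty(n\lambda)^{-1}\sum_iY_i^2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:exact}]
Let $w$ be as in Lemma~\ref{lem:band}, with $B(w)<\infty$. Let $W=W_0$ be
the Fourier multiplier $c_k=(1-1/n)\widehat w(-hk)$. Then $M_0\le\norm w_1$
and $h^d\sum|c_k|^2\to\norm w_2^2$. Lemma~\ref{lem:bias} gives
$\norm{Wf-f}_\infty\le B(w)Fh^s+O(1/n)$ on $\FF$. By \eqref{eq:jackson},
$\dist(Wf-f,\Tr_N)=\dist(f,\Tr_N)=o(h^s)$. Proposition~\ref{prop:transfer}
therefore yields
\[
 R_n(\widetilde f)^{1/2}\le\{B(w)+\norm w_2+o(1)\}Fh^s ,
\]
which proves the upper bound for $\mathfrak R_n$.

If $w\in\WW$, take any $\lambda>0$ and
\[
 K(x,y)=\lambda\sum_k\frac{c_k}{1-c_k}\,e_k(x-y).
\]
This kernel is positive semidefinite, $(K+\lambda)^{-1}K=W$, and
$\norm K_\infty/\lambda\le Cnh^{-d}$. This proves the upper bound for
$\mathfrak R_n^{\rm KRR}$.

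Adding $\eta\sum_k(1+|k|^2)^{-s-d/2}e_k(x-y)$ to $K$ makes the RKHS equal
to $H^{s+d/2}$. For fixed $n$, the weights of the estimator converge as
$\eta\downarrow0$, uniformly in the design and the evaluation point. So
the risk converges too. A diagonal choice of $w$ and $\eta$ proves the
last assertion of the theorem.
\end{proof}

\subsection{Lower bounds}
For $\varphi\in C_c^\infty(\RR^d)$, let $\varphi^h$ be the periodization of
$\varphi(\cdot/h)$. On $\Ev$,
\begin{equation}\label{eq:riemann}
 \sum_j\varphi^h(X_j-x)^2=nh^d(\norm\varphi_2^2+o(1))
 \qquad\text{uniformly in }x.
\end{equation}

Fix $f\in C_c^\infty$ with $[f]_s\le1$. Partition $\TT^d$ into
$M=\lfloor(h\log^3n)^{-1}\rfloor^d$ equal cubic boxes. In box $k$, draw
$z_k$ uniformly among the points at distance at least $h\log n$ from the
boundary, and draw a symmetric sign $\omega_k$. These variables are
independent of each other, of the design and of the noise. Our prior is
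\[
 f^\ast=Fh^s\sum_{k=1}^M\omega_kf^h(\cdot-z_k).
\]
A difference with step $t$ can involve two bumps only if
$|t|\ge ch\log n$, and then its quotient is $o(1)$. Hence $f^\ast\in\FF$
for large $n$. Note also that $\log M\sim\log(h^{-d})$.

\begin{proof}[Proof of the lower bound for $\mathfrak R_n$]
Let $\norm f_2<1$ and $f(0)>0$. Condition on the centers and on a design in
$\Ev$. Recovering the signs then consists of $M$ independent tests. By
\eqref{eq:riemann} and \eqref{eq:h}, each has Bayes error
$M^{-\norm f_2^2+o(1)}$. So the probability of recovering all the signs
tends to zero. An estimator with uniform error below $Fh^sf(0)$ recovers
them all. Now apply Lemma~\ref{lem:dual}(i).
\end{proof}

\begin{proof}[Proof of the lower bound for $\mathfrak R_n^{\rm KRR}$]
Fix a small $\eta>0$. Choose $f,v$ as in Lemma~\ref{lem:dual}(iii), with
value greater than $\rho_+-\eta$. Choose $\norm v_2<\kappa<\kappa'<1$, and
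let the ball of radius $L-1$ contain both supports. Fix a design in $\Ev$.
The fitted values are $SY$, where $S=\mathbf K(\mathbf K+n\lambda)^{-1}$
and $\mathbf K$ is the Gram matrix, so $0\preceq S\preceq I$. Put
\[
 \beta_i:=f(0)-\sum_jS_{ij}f^h(X_j-X_i),\qquad
 \nu_i:=\Bigl(nh^d\sum_{j:\,\dist(X_j,X_i)\le Lh}S_{ij}^2\Bigr)^{1/2}.
\]
We show that the conditional Bayes risk is at least
$(\rho_+-3\eta-o(1))^2F^2h^{2s}$. If some $\nu_i$ exceeds $\log n$, the
variance at $X_i$ is already of order at least $h^{2s}\log n$. So assume
$\max_i\nu_i\le\log n$.

\emph{Step 1: a trace inequality.}
Let $\psi=f-v$. For each $k$, the number
$n^{-1}\sum_{i,j}S_{ij}e_k(X_j-X_i)$ lies in $[0,1]$. Expanding $\psi^h$ in
its Fourier series gives
\[
 \frac1n\sum_{i,j}S_{ij}\psi^h(X_j-X_i)
 \le h^d\sum_k\widehat\psi(hk)_+=\int\widehat\psi_++o(1).
\]
By Cauchy--Schwarz and \eqref{eq:riemann},
$\sum_jS_{ij}v^h(X_j-X_i)\le\kappa\nu_i$ and $|\beta_i|\le C(1+\nu_i)$.
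Therefore
\[
 \frac1n\sum_i(\beta_i+\kappa\nu_i)\ge\rho_+-2\eta,
\]
and each summand is at most $C\log n$. Call $i$ \emph{marked} if
$\beta_i+\kappa\nu_i\ge\rho_+-3\eta$. At least $cn/\log n$ indices are
marked.

\emph{Step 2: many centers are near marked points.}
On $\Ev$, the cells containing a marked design point have total volume at
least $c'/\log n$. The margins excluded from the boxes have volume
$O(\log^{-2}n)$. The centers are independent, so with probability tending
to one at least $M/\log^2n$ of them fall in such cells. Fix centers with
this property. For each of these $z_k$, choose a marked $X_{i(k)}$ in its
cell.

\emph{Step 3: decoupling.}
Multiply the noise in box $l$ by $\omega_l$, which does not change the
joint law of the target and the data. The mean over the signs of
$\omega_k(f^\ast-\widehat f)(X_{i(k)})$ is then
\[
 T_k:=Fh^s\Bigl\{f^h(X_i-z_k)-\sum_jS_{ij}f^h(X_j-z_k)\Bigr\}
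 -\sum_{X_j\in\text{box }k}S_{ij}\epsilon_j,
 \qquad i=i(k).
\]
Hence $\EE_\omega\norm{\widehat f-f^\ast}_\infty\ge\max_k|T_k|$, and the
$T_k$ are independent Gaussian variables.

We have $\dist(X_i,z_k)\le Ch/\log n$, and $O(nh^d)$ design points lie
within $Lh$ of $X_i$. By Cauchy--Schwarz, the expression in braces is thus
$\beta_i+O((1+\nu_i)/\log n)$. By \eqref{eq:h}, the standard deviation of
$T_k$ is at least $(1-o(1))Fh^s\nu_i/\sqrt{2\log M}$.

With probability tending to one, some $T_k$ exceeds its mean by at least
$\kappa'\sqrt{2\log M}$ standard deviations. For that $k$, since
$\kappa'>\kappa$,
\[
 T_k\ge Fh^s(\beta_i+\kappa\nu_i-o(1))\ge Fh^s(\rho_+-3\eta-o(1)).
\]
Jensen's inequality gives the claimed conditional bound. It is uniform in
$S$, and $\eta$ is arbitrary.
\end{proof}

\section{Proofs for the threshold}\label{app:threshold}
By Theorem~\ref{thm:exact}, we must decide when $\rho_+=\rho_\ast$. Let $f$
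be an extremal function from Lemma~\ref{lem:dual}(ii). Parts (ii) and (iii)
of that lemma show that
\begin{equation}\label{eq:necessary}
 \rho_+=\rho_\ast\quad\Longrightarrow\quad
 \text{some minimizer }w=\norm w_2f\text{ lies in }\WW,
 \text{ so }\widehat f\ge0 .
\end{equation}

\subsection{Smoothness at most one}
\begin{proof}[Proof of Theorem~\ref{thm:threshold} for $s\le1$]
Let $f=(R^s-|x|^s)_+$, with $R$ chosen so that $\norm f_2=1$, and let
$w=f/\int f$. Then $[f]_s\le1$. Since $w$ is an even probability density,
\[
 B(w)\le\int|x|^sw=R^s-\ip wf=R^s-\norm w_2 .
\]
Lemma~\ref{lem:bias} gives $\rho_\ast\ge f(0)=R^s$. So $\rho_\ast=R^s$, and
both $f$ and $w$ are extremal. As $|\widehat w|\le1$, we conclude from
\eqref{eq:necessary} that $\rho_+=\rho_\ast$ if and only if
$\widehat f\ge0$.

Write $f=\int_0^Rs\tau^{s-1}\mathbf 1_{\{|x|<\tau\}}d\tau$. This shows that
$\widehat f(\xi)$ has the sign of
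\[
 I(t):=\int_0^tx^\gamma y(x)\,dx,\qquad
 y(x):=\sqrt x\,J_{d/2}(x),\quad \gamma:=\frac{2s+d-3}2,\quad t=2\pi R|\xi| .
\]
The function $y$ solves $y''+\{1-(d^2-1)/(4x^2)\}y=0$, whose coefficient is
nondecreasing. By Sturm comparison \cite{Makai}, the integrals of $|y|$
between consecutive zeros, starting from $0$, are nonincreasing. If
$\gamma\le0$, the same holds for $x^\gamma|y|$. The first arch is positive
and the signs alternate, so $I\ge0$.

If $\gamma>0$, two terms of Hankel's expansion of $J_{d/2}$ give
$I(t)=\sqrt{2/\pi}\,t^\gamma\{\sin(t-(d+1)\pi/4)+o(1)\}$ as $t\to\infty$.
This takes negative values.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The formula follows from
$\norm f_2^2=2s^2V_dR^{2s+d}/\{(d+s)(d+2s)\}$. For the inequality we may
assume $d\ge2$.

The minimum of $B+\norm\cdot_2$ over the dilates of $w$ is
$c(s,d)\mathcal J(w)^{s/(2s+d)}$, where
$\mathcal J(w)=B(w)^{d/s}\norm w_2^2$. For the extremal $w$ above,
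\[
 \mathcal J=\Bigl(\frac d{d+2s}\Bigr)^{d/s}\frac{2(d+s)}{(d+2s)V_d}
 \ge\frac3{2e^2V_d}.
\]
The standard Gaussian density lies in $\WW$ and has
$\mathcal J\le(d/4\pi)^{d/2}$. Since
$V_d\le(\pi d)^{-1/2}(2\pi e/d)^{d/2}$,
\[
 \Bigl(\frac{\rho_+^2}{\rho_\ast^2}\Bigr)^{(2s+d)/(2s)}
 \le\frac{2e^2}{3\sqrt{\pi d}}\Bigl(\frac e2\Bigr)^{d/2}
 \le2^{1+d/2}\le2^{(2s+d)/(2s)}.\qedhere
\]
\end{proof}

\subsection{Smoothness above one}
\begin{proof}[Proof of Theorem~\ref{thm:threshold} for $s>1$]
Suppose that $\rho_+=\rho_\ast$, and take $f,w$ from \eqref{eq:necessary}.
Since $f$ is bounded and $\widehat f\ge0$, we have $\widehat f\in L^1$. The
symbol of $\Delta_t$ is a positive multiple of $\sin^{2r}(\pi t\cdot\xi)$,
so Fourier inversion gives
\begin{equation}\label{eq:slack}
 |\Delta_tf(x)|<\Delta_tf(0)\le|t|^s\qquad(x\ne0,\ t\ne0).
\end{equation}
For $\varphi\in C_c^\infty$ and $\varepsilon>0$, apply Lemma~\ref{lem:bias}
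to $f+\varepsilon\varphi$ and subtract $f(0)-\ip wf=B(w)$. This gives
\begin{equation}\label{eq:variation}
 \varphi(0)-\ip w\varphi\le B(w)\,
 \frac{[f+\varepsilon\varphi]_s-1}\varepsilon .
\end{equation}

\emph{Step 1: the case $s=2r$.}
Let $t\to0$ in \eqref{eq:slack}. Fatou's lemma gives
$\int|\xi|^{2r}\widehat f<\infty$, so $f\in C^{2r}$. For such functions
$[f]_s=\binom{2r}r^{-1}\sup_{|v|=1}\norm{\partial_v^{2r}f}_\infty$. As in
\eqref{eq:slack}, $|\partial_v^{2r}f(x)|<|\partial_v^{2r}f(0)|$ for
$x\ne0$. If the support of $\varphi$ avoids $0$, compactness gives
$[f\pm\varepsilon\varphi]_s\le1$ for small $\varepsilon$. Then
\eqref{eq:variation} gives $\ip w\varphi=0$. Thus $w=0$, a contradiction.
From now on $s<2r$.

\emph{Step 2: a multiplier measure.}
Let $\mathcal A=\{t\ne0:\Delta_tf(0)=|t|^s\}$. This set is symmetric,
bounded, and closed in $\RR^d\setminus\{0\}$.

Fix $\eta>0$. Because $s<2r$, the pairs $(x,t)$ with $t\ne0$ and
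$|\Delta_t\varphi(x)|\ge\eta|t|^s$ form a compact set. Outside this set,
the difference quotient of $f+\varepsilon\varphi$ is at most
$1+\varepsilon\eta$ in modulus. Inside it, \eqref{eq:slack} shows that the
quotient of $f$ has modulus one only when $x=0$ and $t\in\mathcal A$, and
there it equals $+1$. Letting $\varepsilon\to0$ and then $\eta\to0$ in
\eqref{eq:variation}, we obtain
\[
 \varphi(0)-\ip w\varphi\le
 B(w)\sup_{t\in\mathcal A}\bigl(|t|^{-s}\Delta_t\varphi(0)\bigr)_+ ,
\]
where an empty supremum is zero. The function
$t\mapsto|t|^{-s}\Delta_t\varphi(0)$ belongs to $C_0(\mathcal A)$. By the
Hahn--Banach and Riesz theorems, there is a positive measure $\mu$ on
$\mathcal A$, which we may take even, such that
\[
 \varphi(0)-\ip w\varphi=\int\Delta_t\varphi(0)\,d\mu(t)
 \qquad(\varphi\in C_c^\infty).
\]

Insert $\varphi(\cdot/\tau)$, where $\widehat\varphi\ge0$ and
$\varphi(0)=1$, and let $\tau\to0$. The left side tends to $1$. The
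integrand is nonnegative, bounded, and tends to $1$. Fatou's lemma shows
that $\mu$ is finite, and dominated convergence shows that it has mass one.
Consequently
\begin{equation}\label{eq:mu}
 \ip w\varphi=2\sum_{j=1}^ra_j\int\varphi(jt)\,d\mu(t).
\end{equation}
In particular $w$ has compact support, and \eqref{eq:mu} holds for every
continuous $\varphi$.

\emph{Step 3: the case $1<s<2$.}
Here \eqref{eq:mu} says that $\mu=w\,dx$. So $f\ge0$, and
$f(t)=f(0)-|t|^s$ wherever $f(t)>0$. Also $f(t)\ge f(0)-|t|^s$ everywhere,
by \eqref{eq:slack}. Thus $f=(f(0)-|t|^s)_+$. This function has a kink on a
sphere, so $[f]_s=\infty$, a contradiction.

\emph{Step 4: the case $s>2$.}
Now $r\ge2$ and $f\in C_c^2$. We first show that $\mu$ has a continuous
density on $\RR^d\setminus\{0\}$. It has one on $\{|t|>R\}$ for large $R$,
since it vanishes there. If it has one on $\{|t|>R\}$, then solving
\eqref{eq:mu} for the term $j=r$ gives one on $\{|t|>(r-1)R/r\}$. Iteration
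proves the claim.

The function $u(t)=|t|^s-\Delta_tf(0)$ is $C^2$ and nonnegative. It
vanishes on the open set where the density of $\mu$ is positive. Hence
\[
 H(\varepsilon):=e^{d\varepsilon/2}\int u(e^\varepsilon t)\,d\mu(t),
 \qquad\varepsilon\in\RR,
\]
satisfies $H\ge0$ and $H(0)=H'(0)=H''(0)=0$.

Let $U_\varepsilon f=e^{d\varepsilon/2}f(e^\varepsilon\cdot)$ be the
unitary dilation group, and put $m=\int|t|^sd\mu$. By \eqref{eq:mu},
\[
 H(\varepsilon)=me^{(s+d/2)\varepsilon}-f(0)e^{d\varepsilon/2}
 +\norm w_2\ip f{U_\varepsilon f}.
\]
The map $\varepsilon\mapsto U_\varepsilon f$ is $C^2$ into $L^2$, and
$\ip f{U_{\varepsilon+\varepsilon'}f}
=\ip{U_{-\varepsilon}f}{U_{\varepsilon'}f}$. So the last term of $H$ is an
even $C^4$ function. In particular $H\in C^4$, and $H\ge0$ forces
$H'''(0)=0$. The equations $H'(0)=H'''(0)=0$ read
\[
 m(s+d/2)=f(0)\,d/2,\qquad m(s+d/2)^3=f(0)(d/2)^3 .
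\]
They are incompatible, since $s>0$ and $f(0)>0$.
\end{proof}

\section{Proof of the stationary lower bound}\label{app:stationary}

\subsection{An uncertainty inequality on the torus}
Put $\vartheta=(16/27)^{1/4}$. Beckner's inequality \cite{Beckner} states
that
\begin{equation}\label{eq:beckner}
 \norm{\widehat G}_4^4\le\vartheta^{2d}\norm G_{4/3}^4
 \qquad\text{on }\RR^d .
\end{equation}
By Minkowski's inequality and the ordinary Hausdorff--Young inequality, it
also holds on the product of $\RR^d$ with a finite abelian group. On
$\ZZ^d$ the best constant is one. The next lemma recovers the gain for
sequences spread over a positive fraction of a large ball.

\begin{lemma}\label{lem:uncertainty}
Fix $c,M>0$. Let $h\to0$, and let $u=\sum_k\alpha_ke_k$ depend on $h$, with
$|\alpha_k|\le e^{-ch^2|k|^2}$ and $\norm u_1\le M$. Then
\[
 h^d\sum_k|\alpha_k|^2\le\vartheta^dM\,h^d\sum_k|\alpha_k|+o(1).
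\]
\end{lemma}
\begin{proof}
Fix a small $\eta>0$ and let $\Omega=\{|u|>\eta h^{-d}\}$. We have
$\norm{\nabla u}_\infty\le Ch^{-d-1}$. So the ball of radius $h/2$ around
any point of $\Omega$ carries mass at least $c(\eta)>0$ under $|u|\,dx$.
Hence $\Omega$ is covered by a bounded number of balls of radius $h$.
Dirichlet's simultaneous approximation theorem, applied to their centers,
gives a bounded integer $q\ge1$ such that, for small $h$,
\[
 \dist(qx,\ZZ^d)\le2\eta\qquad\text{for all }x\in\Omega .
\]

Give $(\ZZ/q\ZZ)^d$ the uniform probability measure. On
$\RR^d\times(\ZZ/q\ZZ)^d$, define $G(\xi,j)=\alpha_k$, where $k$ is
determined by $k\equiv j\pmod q$ and $\xi-k\in[-q/2,q/2)^d$. Then
$\norm G_{4/3}=\norm\alpha_{4/3}$, and
\[
 \widehat G(-y,-l)=u(y+l/q)\prod_{i=1}^d\frac{\sin\pi qy_i}{\pi qy_i}.
\]
Every point of $\Omega$ has the form $y+l/q$ with $|qy|\le2\eta$. Thus
\eqref{eq:beckner} gives
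$(1-C\eta)\int_\Omega|u|^4\le\vartheta^{2d}\norm\alpha_{4/3}^4$. On the
complement, $\int_{\Omega^c}|u|^4\le\eta^3h^{-3d}M$.

H\"older's inequality gives $\norm u_2^6\le M^2\norm u_4^4$ and
$\norm\alpha_{4/3}^4\le\norm\alpha_1^2\norm\alpha_2^2$. The quantities
$A_1=h^d\norm\alpha_1$ and $A_2=h^d\norm\alpha_2^2$ are bounded. Since
$\eta$ is arbitrary, we obtain $A_2^3\le M^2\vartheta^{2d}A_1^2A_2+o(1)$,
which implies the claim.
\end{proof}

\subsection{Averaging over the ridge parameter}
\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
Write $K(x,y)=\sum\mu_ke_k(x-y)$, where $\mu_k\asymp(1+|k|)^{-2s-d}$. We
have $\lambda_n=a'h_n^{2s+d}$ for a constant $a'$. For $0<h\le1$ put
\[
 c_k(h):=\frac{\mu_k}{\mu_k+a'h^{2s+d}},\qquad
 A_i(h,T):=h^d\sum_kc_k(h)^i\,e^{-2\pi^2h^2|k|^2/T^2}\quad(i=1,2).
\]
Both $\sum c_k$ and $\sum c_k^2$ are of order $h^{-d}$. Put
$\Gamma=e^{d/60}$, and suppose that
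\begin{equation}\label{eq:suppose}
 R_n(\widehat f_{K,\lambda_n})\le\Gamma^2F^2h_n^{2s}
 \qquad\text{for all large }n .
\end{equation}
We derive a contradiction for $d\ge d_0(s)$. This suffices, because
$\rho_\ast^2\le C_sd^s$ and $e^{d/30}\ge C_sd^se^{d/40}$ for large $d$.
In Steps 1--3 we take $h=h_n$.

\emph{Step 1: the mean of the estimator.}
Define
\[
 \Phi(x)=(\sqrt{c_k}\,e_{-k}(x))_k\in\ell^2,\qquad
 \mathsf C=\operatorname{diag}(c_k),\qquad
 Z=\frac1n\sum_i\Phi(X_i)\Phi(X_i)^*-\mathsf C .
\]
The function $\Phi(x)^*\theta$ has penalty $\theta^*(I-\mathsf C)\theta$.
Therefore
\[
 \widehat f(x)=\Phi(x)^*(I+Z)^{-1}\frac1n\sum_i\Phi(X_i)Y_i .
\]
We have $\EE Z=0$, $\norm{\Phi(x)}^2=\operatorname{tr}\mathsf C=O(h^{-d})$
and $\norm{\mathsf C}\to1$. For fixed $\eta\in(0,1)$ and large $n$, the
operator Bernstein inequality \cite{Minsker} gives
$\PP(\norm Z>\eta)\le Ch^{-d}\exp(-c\eta^2nh^d)$. So $\norm Z\to0$ in
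probability.

The linear map $f^\ast\mapsto\EE\widehat f$ commutes with translations. It
is thus a Fourier multiplier $\mathsf M$, and its symbol satisfies
\[
 1-\widetilde c_k=\EE\bigl[(1-c_k)\,[(I+Z)^{-1}]_{kk}\bigr].
\]
Since $I+Z\succeq I-\mathsf C$, the variable under the expectation lies in
$[0,1]$. Hence $\widetilde c_k\in[0,1]$ and
$\sup_k|\widetilde c_k-c_k|\to0$.

\emph{Step 2: consequences of the bias bound.}
By \eqref{eq:suppose} and Jensen's inequality,
\[
 \norm{\mathsf Mf-f}_\infty\le\Gamma h^s\max\{[f]_s,\norm f_\infty\}.
\]
Taking $f=\cos(2\pi k\cdot x)$ shows that $c_k\ge1/2$ for
$h|k|\le c_s\Gamma^{-1/s}$ and large $n$, where we may take $c_s\le1$. Hence
\begin{equation}\label{eq:low}
 A_2(h,1)\ge\tfrac14e^{-2\pi^2}V_d\,(c_s\Gamma^{-1/s})^d-o(1).
\end{equation}

Next fix $T\ge1$. Let $f$ be the convolution of a continuous function
bounded by one with the $N(0,(h/T)^2I)$ density. By \eqref{eq:smooth},
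$[f]_s\le C_s(T/h)^s$. The constant is free of $d$ because directional
derivatives of this density have the same $L^1$ norms as in one dimension.
So $\norm{\mathsf Mf}_\infty\le C_s\Gamma T^s$. By duality,
\[
 \Bigl\lVert\sum_k\widetilde c_k\,e^{-2\pi^2h^2|k|^2/T^2}e_k\Bigr\rVert_1
 \le C_s\Gamma T^s .
\]
Lemma~\ref{lem:uncertainty} and Step 1 now give
\begin{equation}\label{eq:step}
 A_2(h,T/\sqrt2)\le C_s\Gamma T^s\vartheta^dA_1(h,T)+o(1).
\end{equation}

\emph{Step 3: a consequence of the noise bound.}
Take $f^\ast=0$ and put $\Sigma=\sum c_k^2e_k$. Given the design,
$\widehat f$ is a centered Gaussian process with covariance
\[
 \frac{\sigma^2}n\Phi(x)^*(I+Z)^{-1}(\mathsf C+Z)(I+Z)^{-1}\Phi(y)
 =\frac{\sigma^2}n\{\Sigma(x-y)+o_{\PP}(h^{-d})\},
\]
uniformly in $x,y$. Since $\norm\Sigma_2^2\le\Sigma(0)$, the set
$\{|\Sigma|>\Sigma(0)/2\}$ has volume at most $4/\Sigma(0)$. A greedy choice
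gives at least $\Sigma(0)/4$ points whose pairwise differences avoid this
set. Compare the values at these points with independent Gaussian variables
of variance $(1-o(1))\sigma^2\Sigma(0)/(2n)$. The Sudakov--Fernique
inequality yields
\[
 \EE\norm{\widehat f}_\infty^2\ge(1-o(1))\,\sigma^2\Sigma(0)\log\Sigma(0)/n .
\]
Together with \eqref{eq:h} and \eqref{eq:suppose}, this gives
\begin{equation}\label{eq:high}
 A_2(h,T)\le h^d\Sigma(0)\le2\Gamma^2+o(1).
\end{equation}

\emph{Step 4: averaging.}
Since $h_{n+1}/h_n\to1$, the bounds \eqref{eq:low}--\eqref{eq:high} hold as
$h\to0$ through all real values. We have
$h\partial_hc_k=-(2s+d)c_k(1-c_k)$, and the Gaussian factor in $A_1$
decreases in $h$. Therefore
\[
 h\partial_hA_1\le dA_1-(2s+d)(A_1-A_2)=(2s+d)A_2-2sA_1 .
\]
Put $J=\lfloor d/(3s)\rfloor$ and $T_j=2^{j/2}$ for $0\le j\le J$. Average
over $h\in[\delta,1]$ with the probability measure proportional to $dh/h$.
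Let $\delta\to0$ along a sequence for which the averages of all the
$A_i(h,T_j)$ converge, and call the limits $\bar A_{i,j}$. Since $A_1$ is
bounded, the average of $h\partial_hA_1$ tends to zero. Hence
$2s\bar A_{1,j}\le(2s+d)\bar A_{2,j}$, and \eqref{eq:step} gives
\[
 \bar A_{2,j-1}\le C_sd\,\Gamma\,2^{js/2}\vartheta^d\,\bar A_{2,j},
 \qquad1\le j\le J .
\]
Chain these inequalities and use \eqref{eq:low} and \eqref{eq:high}:
\[
 \tfrac14e^{-2\pi^2}V_d(c_s\Gamma^{-1/s})^d
 \le2\Gamma^2\,(C_sd\,\Gamma\vartheta^d)^J\,2^{sJ(J+1)/4}.
\]
This inequality involves only $s$ and $d$. Take logarithms and divide by
$d^2/s$ to obtain
\[
 -\frac1{60}\le\frac1{180}-\frac1{12}\log\frac{27}{16}+\frac{\log2}{36}
 +C_s\frac{\log d}d .
\]
The left side exceeds $-0.017$, while the three constants on the right sum
to less than $-0.018$. This is impossible for $d\ge d_0(s)$.
\end{proof}

\section{Proofs for the multiresolution kernel}\label{app:mra}

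\begin{lemma}[Projections of norm close to one]\label{lem:projection}
There is an absolute integer $C_0\ge2$ with the following property. For all
integers $L\ge C_0$ and $m\ge1$, there is an orthogonal projection $E$ on
$L^2(\TT)$ such that
\[
 \Tr_m\subset\ran E\subset\Tr_{L^2m},\qquad
 \norm E_{L^\infty\to L^\infty}\le1+C_0/L .
\]
\end{lemma}
\begin{proof}
All constants in this proof are absolute. Let $H$ be averaging over $Lm$
equal intervals. Let $G$ be convolution with the one-dimensional density
$p_{1/(L^2m)}$ of Appendix~\ref{app:extremal}. Both are self-adjoint
contractions on every $L^q$, and $\ran G\subset\Tr_{L^2m}$. Let $P$ be the
de la Vall\'ee Poussin operator, which fixes $\Tr_m$, maps into $\Tr_{2m}$
and has norm at most $3$. Define
\[
 A:=I+(GH-I)P .
\]
For $1\le q\le\infty$ we have $\norm{GHu-u}_q\le C\norm{u'}_q/(Lm)$.
Bernstein's inequality then gives $\norm{A-I}_{L^q\to L^q}\le C/L$. So $A$
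is invertible for large $L$, and both $A^{-1}$ and $(A^{-1})^*$ are within
$C/L$ of the identity on $L^\infty$. Also $A$ preserves the
finite-dimensional space $\Tr_{L^2m}$, and hence so does $A^{-1}$.

Let $U$ be the restriction of $A^{-1}G$ to the step functions $\ran H$. Its
range lies in $\Tr_{L^2m}$. If $u\in\Tr_m$, then $Au=GHu$, so $u=UHu$. Thus
$\Tr_m\subset\ran U$.

For a step function $u$ we have
$\norm{H(u(\cdot+t))-u}_\infty\le2Lm|t|\norm u_\infty$. The kernel of $G^2$
has first absolute moment at most $C/(L^2m)$, so
$\norm{HG^2u-u}_\infty\le C\norm u_\infty/L$. It follows that
$U^*U=HG(A^{-1})^*A^{-1}G$ is within $C/L$ of the identity on $\ran H$, in
the uniform norm. The orthogonal projection onto $\ran U$ is
$E=U(U^*U)^{-1}U^*$, and each of the three factors has norm at most $1+C/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mra}]
Take $L=C_0d$ and $b=L^2$. Let $E_j$ be the $d$-fold tensor power of the
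projection in Lemma~\ref{lem:projection} with $m=b^j$. The $L^\infty$
operator norm is the largest $L^1$ norm of a kernel row, so it is
multiplicative under tensor products. As $(1+1/d)^d\le e$, this proves
\eqref{eq:sandwich}. In particular the ranges are nested.

Comparison with the orthogonal projection onto $\Tr_{b^{j+1}}$ gives
\[
 \norm{E_j(x,\cdot)}_2^2=E_j(x,x)\le(3b^{j+1})^d .
\]
So the series for $K$ converges uniformly. Summation by parts shows that
the squared RKHS norm is comparable to
$\norm f_2^2+\sum_jb^{j(2s+d)}\norm{f-E_jf}_2^2$. By \eqref{eq:sandwich},
$\norm{f-E_jf}_2$ lies between the norms of the Fourier tails of $f$ beyond
$b^{j+1}$ and beyond $b^j$. The RKHS is therefore $H^{s+d/2}$.

Choose $\lambda_n=(3bh_n)^{2s+d}$, which has the form $a(\log n)/n$. Put
\[
 y_j=3b^{j+1}h,\qquad c_j=(1+y_j^{2s+d})^{-1},\qquad \alpha_j=c_j-c_{j+1}.
\]
Then
\[
 W:=(K+\lambda_n)^{-1}K=\sum_{j\ge0}\alpha_jE_j,\qquad
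 0\le\alpha_j\le\min\{1,\ y_{j+1}^{2s+d},\ y_j^{-2s-d}\},
\]
and $\sum\alpha_j=c_0=1-O(h^{2s+d})$.

\emph{Bias.} For $f\in\FF$, \eqref{eq:sandwich} and \eqref{eq:jackson} give
\[
 \norm{f-E_jf}_\infty\le(1+e)\dist(f,\Tr_{b^j})\le C_sd^{s/2}Fb^{-js}.
\]
Since $b^{-j}=3b^2h/y_{j+1}$,
\[
 \sum_j\alpha_jb^{-js}\le(3b^2h)^s
 \Bigl(1+\sum_{y_{j+1}<1}y_{j+1}^{s+d}\Bigr)\le3(3b^2h)^s .
\]
Hence $\norm{Wf-f}_\infty\le(C_sd^{9s/2}+o(1))Fh^s$. Moreover, each
$E_jf-f$ is within $O(N^{-s})$ of $\Tr_N$. Indeed, either $b^{j+1}\le N$ and
$E_jf\in\Tr_N$, or $b^{-js}=O(N^{-s})$. So $\dist(Wf-f,\Tr_N)=o(h^s)$,
uniformly on $\FF$.

\emph{Noise.} Let $W_0$ collect the terms $\alpha_jE_j$ with
$b^{j+1}\le N$. Its rows have $L^1$ norm at most $e$, and
\[
 h^{d/2}\norm{W_0(x,\cdot)}_2\le\sum_j\alpha_jy_j^{d/2}
 \le\sum_j\min\{y_j^{d/2},y_j^{-d/2}\}\le4 .
\]
Each remaining term has degree $N_j=b^{j+1}>N$ and row norms at most
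$e(hN_j)^{-2s-d}$. These degrees grow geometrically and $hN\to\infty$, so
the summability condition of Proposition~\ref{prop:transfer} holds.

That proposition now gives
$R_n(\widehat f_{K,\lambda_n})\le(C_sd^{9s}+o(1))F^2h^{2s}$. Finally,
$\mathfrak R_n\sim\rho_\ast^2F^2h^{2s}$ and $\rho_\ast^2\ge c_sd^s$, by
Theorem~\ref{thm:exact} and Lemma~\ref{lem:dual}(i).
\end{proof}

\begin{thebibliography}{99}
\bibitem{Anselone} P.~M. Anselone. \emph{Collectively Compact Operator
Approximation Theory and Applications to Integral Equations}.
Prentice-Hall, 1971.
\bibitem{Beckner} W.~Beckner. Inequalities in Fourier analysis.
\emph{Ann. of Math.} 102 (1975), 159--182.
\bibitem{Bertin} K.~Bertin. Asymptotically exact minimax estimation in
sup-norm for anisotropic H\"older classes. \emph{Bernoulli} 10 (2004),
873--888.
\bibitem{Cline} D.~B.~H. Cline. Admissible kernel estimators of a
multivariate density. \emph{Ann. Statist.} 16 (1988), 1421--1427.
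\bibitem{Cohen} A.~Cohen. All admissible linear estimates of the mean
vector. \emph{Ann. Math. Statist.} 37 (1966), 458--463.
\bibitem{Donoho} D.~L. Donoho. Asymptotic minimax risk for sup-norm loss:
solution via optimal recovery. \emph{Probab. Theory Related Fields} 99
(1994), 145--170.
\bibitem{Golubov} B.~I. Golubov. On Abel--Poisson type and Riesz means.
\emph{Anal. Math.} 7 (1981), 161--184.
\bibitem{HouLi} Y.~Hou and Y.~Li. Kernel ridge regression over H\"older
classes: function and derivative losses. arXiv:2607.26065, 2026.
\bibitem{Korostelev} A.~P. Korostelev. An asymptotically minimax regression
estimator in the uniform norm up to exact constant. \emph{Theory Probab.
Appl.} 38 (1993), 737--743.
\bibitem{LS} R.~A. Lorentz and A.~A. Sahakian. Orthogonal trigonometric
Schauder bases of optimal degree for $C(K)$. \emph{J. Fourier Anal. Appl.}
1 (1994), 103--112.
\bibitem{Makai} E.~Makai. On a monotonic property of certain
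Sturm--Liouville functions. \emph{Acta Math. Acad. Sci. Hungar.} 3 (1952),
165--172.
\bibitem{Minsker} S.~Minsker. On some extensions of Bernstein's inequality
for self-adjoint operators. \emph{Statist. Probab. Lett.} 127 (2017),
111--119.
\bibitem{Pasenchenko} O.~Yu. Pasenchenko. Sufficient conditions for the
characteristic function of a two-dimensional isotropic distribution.
\emph{Theory Probab. Math. Statist.} 53 (1996), 149--152.
\bibitem{Richardson} S.~Richardson. A sharp Fourier inequality and the
Epanechnikov kernel. arXiv:2310.09713, 2023.
\bibitem{Sanz} D.~Sanz-Alonso. Non-asymptotic analysis of Mat\'ern
regression: the roles of target and kernel lengthscales. arXiv:2608.22553,
2026.
\bibitem{Silverman} B.~W. Silverman. Spline smoothing: the equivalent
variable kernel method. \emph{Ann. Statist.} 12 (1984), 898--916.
\bibitem{Local} Sup-norm convergence rates of nonparametric least squares
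estimators via local perturbations. arXiv:2612.09358, 2026.
\bibitem{Tsybakov} A.~B. Tsybakov. Pointwise and sup-norm sharp adaptive
estimation of functions on the Sobolev classes. \emph{Ann. Statist.} 26
(1998), 2420--2469.
\bibitem{YBP} Y.~Yang, A.~Bhattacharya and D.~Pati. Frequentist coverage
and sup-norm convergence rate in Gaussian process regression.
arXiv:1708.04753, 2017.
\end{thebibliography}

\end{document}
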